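# An Asymptotically Sharp Trade-off between Excess Return and Tracking Error in Online Enhanced Index Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive passive-aggressive method with side information (APAS) of Shi, Ying and Palomar is evaluated by plotting excess log-return against tracking error. We determine how far this trade-off can be improved in the worst case. We consider long-only portfolios of at least three assets, daily returns in $[-\Delta,\Delta]$ with $\Delta<1$, and an index that is a fixed mix of the assets. Suppose that an online strategy must earn, up to sublinear regret, as much as every fixed portfolio with root-mean-square tracking error at most $\theta$. The least long-run mean-square tracking error that it can guarantee is then
$$\theta^2\left(\frac12\ln\frac{4(1+\Delta)^2}{(1-\Delta)\,\theta}+\frac34+o(1)\right)\qquad\text{as }\theta\to0 .$$
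We obtain the corresponding formula for every fraction of the hindsight return and every prior bound on that return. The lower bound covers all randomized strategies. The upper bound is attained by the update of Shi et al. with a new threshold rule. In contrast, if APAS starts from uniform weights and guarantees a fixed positive fraction of the return, its worst-case tracking error does not vanish with $\theta$.

## 1 Introduction

Online portfolio selection seeks to match the best fixed portfolio in hindsight without a statistical model of the market (Cover, 1991). An enhanced index fund has a second obligation, which is to stay close to its index. Its natural benchmark is the best portfolio within a given tracking error (Roll, 1992).

Shi et al. (2024) treat this task as online regression with side information. Their PAS update follows a passive-aggressive (PA) step toward the index (Crammer et al., 2006) by a proximal step on the negative log-return. Their APAS method also adapts the PA threshold. Their experiments show a better trade-off between return and tracking error than competing methods achieve. Their regret analysis, however, concerns an auxiliary loss for the threshold and does not bound either of these quantities. It therefore leaves open what trade-off can be guaranteed, by APAS or by any other method.

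We answer this question for bounded returns, with the horizon $T$ tending to infinity first and the benchmark's tracking error $\theta$ tending to zero second. Unless stated otherwise, the index is a fixed mix of the assets.

- **Lower bound:** With at least three assets, securing a fraction $c$ of the benchmark's excess return requires mean-square tracking error $c^2\theta^2(\frac12\ln\frac1\theta+O(1))$. We also identify the constant term. At equal tracking error, the best fraction is asymptotic to $\sqrt{2/\ln(1/\theta)}$.
- **Matching threshold rule:** PAS with an explicit threshold matches the lower bound up to a factor $1+O(\theta^{1/6})$. It has $O(\sqrt T)$ regret and does not need the index weights.
- **General indices:** For $c=1$, the leading term is unchanged if the index cannot be replicated, provided that some fixed portfolio meets the tracking budget.
- **Two separations:** Under the same return requirement, APAS started from uniform weights has worst-case tracking error bounded away from zero, however it is tuned. The same is true of every strategy if simple returns replace log-returns and there are sufficiently many assets.

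**Notation:** Vectors are bold, $\|\cdot\|$ is the Euclidean norm, $\mathcal W$ is the probability simplex in $\mathbb R^N$, and $\Pi_{\mathcal W}$ is the projection onto it. We fix $\Delta\in(0,1)$ and put $a=1-\Delta$ and $b=1+\Delta$. In asymptotics with respect to $T$, constants may depend on all fixed parameters, but not on the market, the day or the comparator.

## 2 Preliminaries

### 2.1 Enhanced Index Tracking

On day $t$, a strategy chooses $\mathbf w_t\in\mathcal W$. It then observes the asset returns $\mathbf x_t$ and the index return $y_t$. A *market* is a sequence $(\mathbf x_t,y_t)_{t\le T}$.

**Assumption 1.** *For all $t$, $\mathbf x_t\in[-\Delta,\Delta]^N$ and $y_t\in[-\Delta,\Delta]$.*

**Assumption 2.** *There is an unknown $\mathbf w^\star\in\mathcal W$ such that $y_t=\mathbf x_t^{\mathsf T}\mathbf w^\star$ for all $t$.*

Let $e_t(\mathbf u)=\mathbf x_t^{\mathsf T}\mathbf u-y_t$ and $e_t=e_t(\mathbf w_t)$. The cumulative squared tracking error and the excess log-return are
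$$Q_n=\sum_{t\le n}e_t^2,\qquad E_n=\sum_{t\le n}\ln\frac{1+\mathbf x_t^{\mathsf T}\mathbf w_t}{1+y_t}.$$
The two metrics of Shi et al. (2024) are $\sqrt{Q_T}/T$ and $E_T$. We write $Q_n(\mathbf u)$ and $E_n(\mathbf u)$ for the same sums along a fixed portfolio $\mathbf u$. For $\theta>0$, the benchmark is
$$E_T^\star=\max\{E_T(\mathbf u):\mathbf u\in\mathcal W,\ Q_T(\mathbf u)\le\theta^2T\}.$$

Markets with very large excess returns may be considered implausible, so we allow a prior bound on the benchmark.

**Assumption 3.** *$E_T^\star\le\gamma T$ for a known $\gamma\in(0,\theta/a]$.*

Assumption 1 and the Cauchy–Schwarz inequality give
$$|E_n|\le\sqrt{TQ_n}/a,\qquad |E_n(\mathbf u)|\le\sqrt{TQ_n(\mathbf u)}/a.\tag{1}$$
Hence the choice $\gamma=\theta/a$ imposes no restriction.

Fix $c\in(0,1]$. Call $V$ *attainable* if there are possibly randomized strategies, one for each $T$, such that
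$$\mathbb E[E_T]\ge cE_T^\star-o(T),\qquad \mathbb E[Q_T]\le VT+o(T),\tag{2}$$
uniformly over markets satisfying Assumptions 1–3. Let $V^\star(\theta,c,\gamma)$ be the infimum of the attainable values.

### 2.2 Passive-Aggressive Updates with Side Information

Let $h_t(\mathbf w)=-\ln(1+\mathbf x_t^{\mathsf T}\mathbf w)$. Given a threshold $\varepsilon_t\ge0$ and a parameter $\lambda>0$, PAS computes
$$\widehat{\mathbf w}_{t+1}=\mathbf w_t-\operatorname{sign}(e_t)\frac{(|e_t|-\varepsilon_t)_+}{\|\mathbf x_t\|^2}\,\mathbf x_t,\tag{3}$$
$$\mathbf w_{t+1}=\arg\min_{\mathbf w\in\mathcal W}\Big\{h_t(\mathbf w)+\frac1{2\lambda}\|\mathbf w-\widehat{\mathbf w}_{t+1}\|^2\Big\}.\tag{4}$$
If $\mathbf x_t=\mathbf 0$, we set $\widehat{\mathbf w}_{t+1}=\mathbf w_t$. The PA-II variant adds a positive constant to the denominator in (3).

Let $f_t(\varepsilon)$ be the optimal value in (4) as a function of the threshold. APAS updates $\varepsilon_t$ by a descent step projected onto an interval $[\nu,D]$ with $\nu>0$. The slope used in that step is either $f_t'(\varepsilon_t)$ or the positive part of a left derivative of $f_t$. We need only one consequence: if $f_t$ is nonincreasing, then $\varepsilon_{t+1}\ge\varepsilon_t$.

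## 3 Main Results

We first define the trade-off curve. We then give a threshold rule that attains it and a lower bound that matches it as $\theta\to0$.

### 3.1 The Trade-off Curve

For $\tau\ge0$, define
$$K(\tau)=\max_{0\le\sigma\le1}\Big(\sigma\sqrt\tau-\frac{\sigma^2}2\Big)=\begin{cases}\tau/2,&\tau\le1,\\ \sqrt\tau-1/2,&\tau\ge1,\end{cases}$$
$$s_c(\tau)=1-\sqrt{1-2cK'(\tau)},\qquad \Lambda_c(\tau)=\int_0^\tau s_c(r)^2\,dr.$$
The function $K$ is concave and strictly increasing. The function $s_c$ is nonincreasing, takes values in $(0,1]$, and satisfies
$$s_c-s_c^2/2=cK'.\tag{5}$$
Define $B$ and $\bar\tau$ by
$$B=\theta^2T/b^2,\qquad K(\bar\tau)=b^2\gamma/\theta^2,\tag{6}$$
so that $BK(\bar\tau)=\gamma T$.

These definitions have the following informal meaning. On a day with drift-to-volatility ratio $\mu$, a fraction $s$ of the growth-optimal position earns about $\mu^2(s-s^2/2)$. It adds squared tracking error proportional to $\mu^2s^2$. If time is measured by $\tau=\sum\mu^2/B$, the best portfolio within budget earns about $BK(\tau)$. A strategy must keep pace with $cBK(\tau)$, because the opportunity may end on any day. Equation (5) gives the position that does so, and $\Lambda_c$ is its cost.

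**Lemma 1.** *Let $m=1+\sqrt{1-c}$. For $\tau\le1$, $\Lambda_c(\tau)=c^2\tau/m^2$. For $\tau\ge1$, with $M=1+\sqrt{1-c/\sqrt\tau}$,*
$$\Lambda_c(\tau)=c^2\left(\frac14\ln\tau+\ln\frac Mm+\frac1m-\frac{M-1}{M^2}\right).\tag{7}$$

The calculation is in Appendix C.

### 3.2 A Threshold Rule

An arbitrary market has no drift to measure. Algorithm 1 instead infers the clock $\tau$ from its own tracking errors.

---

**Algorithm 1** PAS with a tracking-error clock

1. **Input:** $T,\Delta,\theta,c,\bar\tau$. Set $\lambda=T^{-1/2}$ and $\tau_0=0$, and choose any $\mathbf w_1\in\mathcal W$.
2. **For** $t=1,\dots,T$:
   - Hold $\mathbf w_t$ and observe $(\mathbf x_t,y_t)$.
   - If $\tau_{t-1}<\bar\tau$, call day $t$ *active* and set
   $$s_t=s_c(\tau_{t-1}),\qquad \varepsilon_t=\Big(1-\frac{\lambda(1-s_t)\|\mathbf x_t\|^2}{b^2s_t}\Big)_+|e_t|,\qquad \tau_t=\tau_{t-1}+\frac{e_t^2}{s_t^2\theta^2T}.$$
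   - Otherwise, set $\varepsilon_t=0$ and $\tau_t=\tau_{t-1}$.
   - Compute $\mathbf w_{t+1}$ by (3) and (4).

---

Unlike the APAS threshold, this threshold uses the current residual and may be zero. The residual is already known when the update is made. Weighting a constraint by a function of its accumulated violation is an established idea (see Sinha and Vaze, 2024). Our contribution is the schedule $s_c$ and its sharp analysis.

**Theorem 2.** *Under Assumptions 1–3, for all $N\ge2$, $\theta>0$ and $c\in(0,1]$, Algorithm 1 with $\bar\tau$ from (6) satisfies*
$$E_T\ge cE_T^\star-O(\sqrt T),\qquad Q_T\le\theta^2\Lambda_c(\bar\tau)\,T+O(1).$$

The proof is in Appendix A.

### 3.3 Lower Bound

Mannor et al. (2009) showed that the best reward subject to an average constraint is in general unattainable online. Even-Dar et al. (2006) proved impossibility results for risk-adjusted regret. For adversarial knapsack problems with one resource, the competitive ratio is of order $\log T$ (Immorlica et al., 2022). When the budget is $\rho T$, a fraction $\rho$ of the reward can be guaranteed with sublinear regret, and in general no more (Balseiro and Gur, 2019; Castiglioni et al., 2022).

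The closest general result that we know is due to Sarkar et al. (2025). It gives $O(\sqrt T)$ regret against comparators with budget $B_T$, with consumption $O(B_T\log T)+\tilde O(\sqrt T)$. Sinha and Vaze (2025) also treat budgeted comparators, while Sarkar and Sinha (2026) study comparators that are feasible in every round.

Our budget is $\theta^2T$, so a factor $\log T$ eventually makes a bound vacuous, and the fraction $\rho$ is only of order $\theta^2$. Theorem 2 instead loses a factor that is independent of $T$ and $N$ and logarithmic in $1/\theta$. The next theorem shows that this factor is optimal, including its constant.

**Theorem 3.** *There is a constant $C$, depending only on $\Delta$, such that for all $N\ge3$, $\theta>0$, $c\in(0,1]$ and $\gamma\in(0,\theta/a]$,*
$$(1-C\theta^{1/6})\,\theta^2\Lambda_c(\bar\tau)\ \le\ V^\star(\theta,c,\gamma)\ \le\ \theta^2\Lambda_c(\bar\tau).$$
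*The lower bound holds even if the strategy knows $\mathbf w^\star$.*

The proof is in Appendix B. As an illustration, take $c=1$ and let $\theta\to0$ with $b^2\gamma/\theta^2$ fixed. The limit of $V^\star/\theta^2$ is at most one exactly when $b^2\gamma/\theta^2\le1/2$. When $b^2\gamma/\theta^2=30$, the online root-mean-square tracking error must be about $1.77\,\theta$.

Without a prior bound on the return, we obtain the following expansion.

**Corollary 4.** *Let $N\ge3$ and $m=1+\sqrt{1-c}$. As $\theta\to0$, uniformly in $c\in(0,1]$,*
$$V^\star(\theta,c,\theta/a)=c^2\theta^2\left(\frac12\ln\frac{4b^2}{a\theta}-\frac14+\frac1m-\ln m+o(1)\right).\tag{8}$$
*The supremum $c^\star$ of the fractions $c$ with $V^\star(\theta,c,\theta/a)\le\theta^2$ satisfies*
$$(c^\star)^{-2}=\frac12\ln\frac{b^2}{a\theta}+\frac14+o(1).$$

### 3.4 Indices That Cannot Be Replicated

The synthetic experiments of Shi et al. (2024) add noise to the index. For $c=1$, arbitrary bounded noise does not affect the leading term of (8), as long as the budget can be met.

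**Theorem 5.** *Let $\theta$ be sufficiently small in terms of $\Delta$, and put $L=\ln(1/\theta)$. There is a choice of inputs for Algorithm 1 such that, on every market satisfying Assumption 1 and $\min_{\mathbf u\in\mathcal W}Q_T(\mathbf u)\le\theta^2T$,*
$$E_T\ge E_T^\star-O(\sqrt T),\qquad Q_T\le\theta^2\big(L/2+\ln L+C_0\big)T+O(1),$$
*where $C_0$ is an absolute constant.*

The proof is in Appendix D. These markets include those of Corollary 4, so the term $L/2$ is optimal when $N\ge3$.

## 4 Examples

This section gives two analytical examples, both proved in Appendix E.

### 4.1 APAS on a Steady Market

When one asset outperforms the index day after day, the optimal strategy gradually reduces its position. APAS never reduces it, and no tuning removes the resulting cost.

**Proposition 6.** *Let $N\ge2$, $0<\theta<\Delta$ and $c\in(0,1]$. Run APAS, or PAS with a fixed threshold, from the uniform portfolio. Use either PA or PA-II, with any parameters depending on $T,\theta,c$. If $E_T\ge cE_T^\star-o(T)$ uniformly over markets satisfying Assumptions 1 and 2, then on one such market*
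$$Q_T\ge(ca/b)^2(\Delta^2-\theta^2)\,T-o(T).$$

For fixed $c$, changing the threshold rule therefore lowers the best guaranteed mean-square tracking error from order one to order $\theta^2\ln(1/\theta)$.

### 4.2 Simple Returns

Theorem 2 relies on the curvature of the logarithm. A construction with geometrically increasing rewards, in the style of Balseiro and Gur (2019), shows that convexity of the side loss alone is insufficient.

**Proposition 7.** *Replace excess log-return by $\sum_te_t$ for the strategy and by $\sum_te_t(\mathbf u)$ for comparators. If (2) holds uniformly over markets satisfying Assumptions 1 and 2, then*
$$V\ge c^2\theta^2\min\{N-1,\lfloor\Delta^2/\theta^2\rfloor\}.$$

## 5 Conclusions

For bounded returns, a replicable index and at least three assets, we determined the minimax trade-off between excess log-return and tracking error up to a relative error $O(\theta^{1/6})$. The PAS update is sufficient to attain it, but the APAS threshold rule is not. We have not determined the exact value at fixed $\theta$ or the best possible sublinear terms in (2).

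## Appendix

Both the upper and the lower bound use the following consequence of Taylor's theorem. For $r,r'\in[a,b]$,
$$\frac{r'-r}{r}-\frac{(r'-r)^2}{2\min\{r,r'\}^2}\ \le\ \ln\frac{r'}r\ \le\ \frac{r'-r}{r}-\frac{(r'-r)^2}{2b^2}.\tag{9}$$

## A Proof of Theorem 2

The active days form an initial segment, on which the following estimate holds.

**Proposition 8.** *Under Assumption 1 alone, let $n$ be an active day, let $\mathbf u\in\mathcal W$, and put $\sigma=\sqrt{Q_n(\mathbf u)/(\theta^2T)}$. Then*
$$E_n\ge E_n(\mathbf u)+B\Big(cK(\tau_n)-\sigma\sqrt{\tau_n}+\frac{\sigma^2}2\Big)-O(\sqrt T),\tag{10}$$
$$Q_n\le\theta^2\Lambda_c(\bar\tau)\,T+O(1).\tag{11}$$

We prove it in Appendix A.1. We also use the optimality condition for (4), which reads
$$\mathbf w_{t+1}=\Pi_{\mathcal W}\big(\widehat{\mathbf w}_{t+1}-\lambda\nabla h_t(\mathbf w_{t+1})\big).\tag{12}$$

Let $n$ be the last active day. Taking $\mathbf u=\mathbf w^\star$ in (10) gives
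$$E_n\ge cBK(\tau_n)-O(\sqrt T).\tag{13}$$

**Case $n=T$.** The benchmark portfolio has $\sigma\le1$. By (10) and the definition of $K$,
$$E_T\ge E_T^\star-(1-c)BK(\tau_T)-O(\sqrt T).$$
Multiply this inequality by $c$, multiply (13) by $1-c$, and add. The result is $E_T\ge cE_T^\star-O(\sqrt T)$. The tracking bound is (11).

**Case $n<T$.** Here $\tau_n\ge\bar\tau$. By (6), (13) and Assumption 3,
$$E_n\ge c\gamma T-O(\sqrt T)\ge cE_T^\star-O(\sqrt T).$$
Consider a day $t>n$. If $\mathbf x_t=\mathbf 0$, then $e_t=0$ and the portfolio does not move. Otherwise, $\varepsilon_t=0$ implies that $\widehat{\mathbf w}_{t+1}-\mathbf w^\star$ is orthogonal to $\mathbf x_t$. Both the PA step and $\nabla h_t$ are parallel to $\mathbf x_t$. Thus (12) and the Pythagorean theorem give
$$\|\mathbf w_{t+1}-\mathbf w^\star\|^2\le\|\mathbf w_t-\mathbf w^\star\|^2-\frac{e_t^2}{\|\mathbf x_t\|^2}+\frac{\lambda^2\|\mathbf x_t\|^2}{a^2}.$$
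Since $\lambda^2T=1$ and $\|\mathbf x_t\|^2\le N\Delta^2$, summation yields $\sum_{t>n}e_t^2=O(1)$. As in (1), these days change the excess return by $O(\sqrt T)$. Together with (11), this proves both claims. ∎

### A.1 Proof of Proposition 8

On active days, $s_t\ge s_c(\bar\tau)>0$. Hence $\pi_t=1/s_t-1$ is bounded independently of $T$. For large $T$, the positive part in the definition of $\varepsilon_t$ has no effect, and (3) becomes
$$\widehat{\mathbf w}_{t+1}=\mathbf w_t-\lambda\pi_te_t\mathbf x_t/b^2.$$
By (12), $\mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\lambda\mathbf d_t)$, where
$$\mathbf d_t=\pi_te_t\mathbf x_t/b^2+\nabla h_t(\mathbf w_{t+1}),\qquad\|\mathbf d_t\|=O(1).$$
Expanding $\|\mathbf w_t-\lambda\mathbf d_t-\mathbf u\|^2$ and telescoping, as in Zinkevich (2003), gives
$$\sum_{t\le n}\mathbf d_t^{\mathsf T}(\mathbf w_t-\mathbf u)\le\frac1\lambda+\frac\lambda2\sum_{t\le n}\|\mathbf d_t\|^2=O(\sqrt T).\tag{14}$$
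The gradients $\nabla h_t$ are uniformly Lipschitz on $\mathcal W$, and $\|\mathbf w_{t+1}-\mathbf w_t\|=O(\lambda)$. We may therefore replace $\nabla h_t(\mathbf w_{t+1})$ by $\nabla h_t(\mathbf w_t)$ on the left of (14), at a further cost $O(\sqrt T)$.

Put $\xi_t=e_t/b$ and $\zeta_t=e_t(\mathbf u)/b$. The upper bound in (9) gives
$$h_t(\mathbf w_t)-h_t(\mathbf u)\le\nabla h_t(\mathbf w_t)^{\mathsf T}(\mathbf w_t-\mathbf u)-\tfrac12(\xi_t-\zeta_t)^2.$$
Combining this with (14), we obtain
$$\begin{aligned}E_n(\mathbf u)-E_n&\le\sum_{t\le n}\Big[-\pi_t\xi_t(\xi_t-\zeta_t)-\tfrac12(\xi_t-\zeta_t)^2\Big]+O(\sqrt T)\\&=\sum_{t\le n}\Big[\frac{\xi_t}{s_t}\zeta_t-\frac{\zeta_t^2}2-\Big(s_t-\frac{s_t^2}2\Big)\frac{\xi_t^2}{s_t^2}\Big]+O(\sqrt T).\end{aligned}$$

By definition, $\xi_t^2/s_t^2=B(\tau_t-\tau_{t-1})$ and $\sum_{t\le n}\zeta_t^2=B\sigma^2$. By Cauchy–Schwarz, the first two terms sum to at most $B(\sigma\sqrt{\tau_n}-\sigma^2/2)$. For the third term, (5) and the concavity of $K$ give
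$$\sum_{t\le n}\Big(s_t-\frac{s_t^2}2\Big)\frac{\xi_t^2}{s_t^2}=cB\sum_{t\le n}K'(\tau_{t-1})(\tau_t-\tau_{t-1})\ge cBK(\tau_n).$$
This proves (10).

Finally, $Q_n/(\theta^2T)=\sum_{t\le n}s_c(\tau_{t-1})^2(\tau_t-\tau_{t-1})$. This is a Riemann sum with mesh $O(1/T)$ for a monotone function with values in $[0,1]$. It is therefore at most $\Lambda_c(\tau_n)+O(1/T)$. Since $\tau_n\le\bar\tau+O(1/T)$, inequality (11) follows. ∎

## B Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, we use the threat that the opportunity ends without warning, as in El-Yaniv et al. (2001) and Immorlica et al. (2022).

Put $\delta=\theta^{1/3}$. By enlarging $C$, we may assume that $\delta$ is small in terms of $\Delta$.

**Proposition 9.** *There is $C_1>0$, depending only on $\Delta$, with the following property. Put $c'=(1-C_1\delta)c$ and $\tau'=(1-\delta)\bar\tau$. If $V$ is attainable, then for every large $T$ there is a step function $\varphi$ on $[0,\tau']$ such that*
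$$\int_0^\tau\Big(\varphi-\frac{\varphi^2}2\Big)\ge c'K(\tau)-o(1)\quad\text{uniformly in }\tau\in[0,\tau'],\tag{15}$$
$$\theta^2\int_0^{\tau'}\varphi^2\le V+o(1).\tag{16}$$

We prove it in Appendix B.1. Write $s=s_{c'}$. Since $c'<1$, the function $\beta=2s/(1-s)$ is bounded. It is also nonnegative, nonincreasing and independent of $T$. Put
$$\psi=\varphi-\varphi^2/2-(s-s^2/2).$$
Direct expansion gives
$$\varphi^2-s^2=\beta\psi+\frac{(\varphi-s)^2}{1-s}\ge\beta\psi.$$
By (5) and (15), $\int_0^\tau\psi\ge-o(1)$ uniformly in $\tau$. The second mean value theorem gives some $\tau\in[0,\tau']$ with
$$\int_0^{\tau'}\beta\psi=\beta(0)\int_0^\tau\psi\ge-o(1).$$
Using (16) and letting $T\to\infty$, we conclude that $V\ge\theta^2\Lambda_{c'}(\tau')$.

It remains to compare this with $\theta^2\Lambda_c(\bar\tau)$. The identity $s_c=2cK'/(1+\sqrt{1-2cK'})$ and the bound $2cK'\le1$ give
$$s_{c'}\ge\frac{1-C_1\delta}{1+\sqrt{C_1\delta}}\,s_c.$$
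Since $s_c$ is nonincreasing, $\Lambda_c(\tau')\ge(1-\delta)\Lambda_c(\bar\tau)$. Therefore $V\ge(1-C\sqrt\delta)\,\theta^2\Lambda_c(\bar\tau)$, and $\sqrt\delta=\theta^{1/6}$. ∎

### B.1 Proof of Proposition 9

**The market.** The index is asset 1. Put $n_1=\lceil16B/\delta^4\rceil$, so that $n_1\le17\delta^2T$ for large $T$. We specify gross returns, meaning one plus the return.

- On days $t\le n_1$, asset 2 has gross return $b(1+\delta\omega_t)/(1+\delta)$, and every other asset has gross return $b/(1+\delta)$. The $\omega_t$ are independent signs with mean $\delta/(4(1+\delta))$. Set $\mu_t=\delta/4$ and $z_t(\mathbf u)=\delta u_2/(1+\delta)$.
- On days $t>n_1$, asset 3 has gross return $b$, and every other asset has gross return $a$. Set $\omega_t=1$, $\mu_t=b/a$ and $z_t(\mathbf u)=2\Delta u_3/b$.

Assumptions 1 and 2 hold for small $\delta$. On every day and for every fixed $\mathbf u$,
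$$e_t(\mathbf u)=b\,\omega_tz_t(\mathbf u),\qquad\mathbb E\,\frac{e_t(\mathbf u)}{1+y_t}=\mu_tz_t(\mathbf u).\tag{17}$$
In particular, $Q_n(\mathbf u)\le\theta^2T$ is equivalent to the deterministic condition $\sum_{t\le n}z_t(\mathbf u)^2\le B$.

In this appendix the clock is $\tau_n=B^{-1}\sum_{t\le n}\mu_t^2$. Its increments are $O(1/T)$, and
$$\tau_{n_1}\ge\delta^{-2},\qquad\tau_T\ge(1-17\delta^2)\frac{b^4}{a^2\theta^2}.$$
Since $K(\tau)\ge\sqrt\tau-1/2$ and $\gamma\le\theta/a$, equation (6) gives $\sqrt{\bar\tau}\le(1+\delta^3)b^2/(a\theta)$. Hence $\tau'\le\tau_T$ for small $\delta$. Let $n_2$ be the first day with $\tau_{n_2}\ge\tau'$.

For $n\le n_2$, let $\mathcal M_n$ be the random market that follows this construction through day $n$ and has zero returns afterwards. Through day $n$, a strategy behaves identically on $\mathcal M_n$ and $\mathcal M_{n_2}$.

**Assumption 3.** Suppose that $\mathbf u$ meets the budget on $\mathcal M_n$. By (9), (17) and Cauchy–Schwarz,
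$$E_n(\mathbf u)\le\sum_{t\le n}\Big(\mu_tz_t(\mathbf u)-\frac{z_t(\mathbf u)^2}2\Big)+|S_n|\le BK(\tau_n)+|S_n|,$$
where $S_n=\sum_{t\le n}(\omega_t-\mathbb E\omega_t)$. Since $\tau_{n_2}=\tau'+O(1/T)$ and $\tau'<\bar\tau$, we have $\gamma T-BK(\tau_{n_2})=\Omega(T)$. By Chebyshev's inequality, $\mathcal M_n$ violates Assumption 3 with probability $O(1/T)$, uniformly in $n\le n_2$.

All cumulative returns and errors are $O(T)$, so this event contributes $O(1)$ to their expectations. Averaging (2) over the market therefore gives
$$\mathbb E[E_n]\ge c\,\mathbb E[E_n(\mathbf u)]-o(T),\qquad\mathbb E[Q_{n_2}]\le VT+o(T).\tag{18}$$
The first inequality holds uniformly over $n\le n_2$ and deterministic $\mathbf u$ meeting the budget on $\mathcal M_n$.

**The comparator.** Fix $1\le n\le n_2$ and let $k=\min\{1,\tau_n^{-1/2}\}$. Set
$$u_2=\frac{k(1+\delta)}4,\qquad u_3=\frac{kb^2}{2a\Delta}\,\mathbf 1\{n>n_1\},$$
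and put the remaining weight on asset 1. If $n>n_1$, then $k\le\delta$. Thus $u_2,u_3\le1/2$ for small $\delta$, and $\mathbf u\in\mathcal W$. For all $t\le n$ we have $z_t(\mathbf u)=k\mu_t$. Consequently $\sum_{t\le n}z_t(\mathbf u)^2=k^2B\tau_n\le B$, so $\mathbf u$ meets the budget.

By the lower bound in (9), its expected excess return on day $t\le n$ is at least $\mu_t^2(k-\chi_tk^2/2)$, where
$$\chi_t=\Big(\frac{1+\delta}{1-\delta}\Big)^2\quad(t\le n_1),\qquad\chi_t=\frac{b^2}{a^2}\quad(t>n_1).$$
The second case occurs only when $k\le\delta$. In both cases, therefore, $(\chi_t-1)k\le C_1\delta$ for a constant $C_1$ depending only on $\Delta$. Since $k/2\le k-k^2/2$ and $(k-k^2/2)\tau_n=K(\tau_n)$, summation gives
$$\mathbb E[E_n(\mathbf u)]\ge(1-C_1\delta)BK(\tau_n).\tag{19}$$

**The strategy.** For $t\le n_2$, let $\varphi$ equal $\mathbb E[z_t(\mathbf w_t)]/\mu_t$ on $(\tau_{t-1},\tau_t]$. The portfolio $\mathbf w_t$ is independent of $\omega_t$. Hence (9), (17) and Jensen's inequality give
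$$\mathbb E[E_n]\le B\int_0^{\tau_n}\Big(\varphi-\frac{\varphi^2}2\Big),\qquad\mathbb E[Q_{n_2}]\ge\theta^2T\int_0^{\tau_{n_2}}\varphi^2.$$
With (18) and (19), these prove (16), and they prove (15) at the points $\tau_n$. Between consecutive points, the left side of (15) is affine and $K$ varies by $O(1/T)$. Thus (15) holds throughout $[0,\tau']$. ∎

## C Proofs of Lemma 1 and Corollary 4

*Proof of Lemma 1.* For $\tau\le1$, we have $s_c=c/m$. This proves the first claim and also (7) at $\tau=1$.

For $\tau>1$, we have $s_c=2-M$ and $M(2-M)=c/\sqrt\tau$. Therefore
$$d\ln\tau=\frac{4(M-1)}{M(2-M)}\,dM,\qquad s_c^2\,d\tau=\frac{4c^2(M-1)}{M^3(2-M)}\,dM.$$
The derivative of the bracket in (7) with respect to $M$ is
$$\frac{M-1}{M(2-M)}+\frac{(M-1)(M+2)}{M^3}=\frac{4(M-1)}{M^3(2-M)}.$$
The two sides of (7) thus have the same derivative. ∎

*Proof of Corollary 4.* For $\gamma=\theta/a$ and small $\theta$, we have $\sqrt{\bar\tau}=b^2/(a\theta)+1/2$. Also $M=2-O(\theta)$, uniformly in $c$. Substitute these into (7) and apply Theorem 3. Since $\theta^{1/6}\ln(1/\theta)\to0$, this gives (8).

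Put $A=\frac12\ln\frac{b^2}{a\theta}+\frac14$. The bracket in (8) is $A+O(1)$, uniformly in $c$. For small $\theta$, the condition $V^\star\le\theta^2$ therefore forces $c\le2/\sqrt A$. On that range $m\to2$ uniformly, so the bracket is $A+o(1)$. Hence $(c^\star)^{-2}=A+o(1)$. ∎

## D Proof of Theorem 5

Run Algorithm 1 with $c=1$, with $\bar\tau=L^4/\theta^2$, and with $\theta_+=(1+1/L)\theta$ in place of $\theta$. By Lemma 1, $\Lambda_1(\bar\tau)\le L/2+\ln L+2$.

Let $\mathbf u$ attain $E_T^\star$. In Proposition 8, applied with $\theta_+$, this portfolio has $\sigma\le L/(L+1)$ on every active day. Suppose that $\tau_n\ge\bar\tau$ on some active day $n$. Then (10), (11), (1) and the bound $K(\tau)\ge\sqrt\tau-1/2$ give
$$\frac{\theta_+^2T}{b^2}\Big(\frac{\sqrt{\bar\tau}}{L+1}-\frac12\Big)\le E_n-E_n(\mathbf u)+O(\sqrt T)\le\frac{\theta_+T}a\Big(\sqrt{\Lambda_1(\bar\tau)}+1\Big)+O(\sqrt T).$$
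The coefficient of $T$ is of order $\theta L$ on the left and of order $\theta\sqrt L$ on the right, with constants depending only on $\Delta$. This is impossible for small $\theta$ and large $T$.

All days are therefore active. Since $\sigma\le1$, inequality (10) gives $E_T\ge E_T^\star-O(\sqrt T)$. Inequality (11) gives
$$Q_T\le(1+1/L)^2\,\theta^2\,(L/2+\ln L+2)\,T+O(1),$$
which implies the stated bound. ∎

## E Proofs of Propositions 6 and 7

### E.1 Proof of Proposition 6

Let $\mathbf w^\star$ be uniform, and on every day let
$$\mathbf x_t=\mathbf x=\Delta\Big(1,-\frac1{N-1},\dots,-\frac1{N-1}\Big).$$
Then $y_t=0$. By symmetry and uniqueness of the minimizer in (4), all iterates lie on the line through $\mathbf w^\star$ parallel to $\mathbf x$. Parametrize this line by $e=\mathbf x^{\mathsf T}\mathbf w$. The initial portfolio corresponds to $e=0$, and the first vertex of $\mathcal W$ corresponds to $e=\Delta$.

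For $e\in[0,\Delta]$, the PA or PA-II step produces $\hat e=e-\alpha(e-\varepsilon)_+$ with a constant $\alpha\in(0,1]$. This value lies in $[0,e]$ and is nondecreasing in both $e$ and $\varepsilon$. The proximal step is a nondecreasing map $P$ of $\hat e$. Since $-\ln(1+e)$ is decreasing, $\hat e\le P(\hat e)\le\Delta$. Hence $e_t\in[0,\Delta]$ for all $t$.

The derivative of the optimal value in (4) with respect to $\hat e$ is
$$\frac{\hat e-P(\hat e)}{\lambda\|\mathbf x\|^2}\le0.$$
Thus $f_t$ is nonincreasing, and the thresholds are nondecreasing. Since $e_2\ge0=e_1$, induction shows that $e_t$ is nondecreasing.

Now set all returns to zero after day $n=\lfloor\theta^2T/\Delta^2\rfloor$. The first vertex meets the budget and earns $n\ln b\ge n\Delta/b$. The algorithm earns at most $ne_n\le ne_n/a$. Its return guarantee therefore forces $e_n\ge ca\Delta/b-o(1)$. On the market that is not stopped,
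$$Q_T\ge(T-n)e_n^2\ge(ca/b)^2(\Delta^2-\theta^2)\,T-o(T).\qquad∎$$

### E.2 Proof of Proposition 7

Let $k=\min\{N-1,\lfloor\Delta^2/\theta^2\rfloor\}$, let $n=\lfloor\theta^2T/\Delta^2\rfloor$, and fix $\eta\in(0,c/2)$. The index is asset 1. Use $k$ phases of $n$ days each. In phase $i$, asset $i+1$ has independent returns $\pm\Delta$ with mean $\Delta\eta^{k-i}$. All other returns are zero.

Let $p_i\in[0,1]$ be the strategy's expected average weight on asset $i+1$ during phase $i$. If the market stops after phase $i$, the portfolio holding only asset $i+1$ meets the budget. Taking expectations in the return guarantee gives
$$\sum_{j\le i}\eta^{k-j}p_j\ge c\,\eta^{k-i}-o(1).$$
Hence $p_i\ge c-\eta/(1-\eta)-o(1)$. On the market with all $k$ phases, Jensen's inequality gives $\mathbb E[Q_T]\ge n\Delta^2\sum_ip_i^2$. Letting $T\to\infty$ and then $\eta\to0$ yields $V\ge c^2\theta^2k$. ∎
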